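# Two-way fixed effects instrumental variable regressions with unit-specific trends: a sharp lower bound on panel length

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a balanced panel with a staggered binary instrument, the two-way fixed effects instrumental variable (TWFEIV) estimand is known to be a convex average of complier effects if the first stage and reduced form effects are stable over time. Keeping these assumptions, we determine how far the guarantee extends to regressions with unit-specific trends. For polynomial trends of degree $p$ in $T\ge p+2$ equally spaced periods, it holds for every adoption pattern if and only if $T$ reaches a threshold $T^*(p)$, which a short recursion determines. The threshold never binds for linear or quadratic trends. It equals 7 for cubic trends, 10 for quartic trends, and $(p+1)^2/c^*+O(1)$ in general, where $c^*\approx2.3765$ solves an explicit quartic equation. Below the threshold, two cohorts with treatment effects 1 and 2 can produce any estimand outside $[1,2]$. A single monotone trend of any shape preserves the guarantee. Two monotone trends can destroy it at every $T\ge4$.

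## 1 Introduction

A staggered instrumented difference-in-differences (DID-IV) design uses the date at which a policy reaches each unit as an instrument for a treatment. The usual estimator is an IV regression with unit and period fixed effects. Miyaji (2024a) shows that its estimand can weight treatment effects negatively. His Lemma 3 gives the main positive result: if the effects of the instrument on the treatment and on the outcome are stable over time within cohorts, the estimand is a convex average of the cohort specific local average treatment effects on the treated (CLATTs).

Applications often go beyond this specification. Policy timing may be related to local trends (Stephens and Yang (2014)), and a common response is to give each unit its own trend in both stages:

$$Y_{i,t}=\phi_i(t)+\lambda_t+\beta_{IV}D_{i,t}+\varepsilon_{i,t},\tag{1}$$

$$D_{i,t}=\psi_i(t)+\mu_t+\pi Z_{i,t}+\eta_{i,t}.\tag{2}$$

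Here $\phi_i$ and $\psi_i$ are typically polynomials in $t$. The argument behind Miyaji's lemma no longer applies. It relies on the instrument being flat within each cohort before and after exposure, whereas a detrended instrument generally moves in every period.

This paper asks how far the lemma can be extended to (1)–(2). We maintain a balanced panel and stable effects throughout, so any failure is caused by the trends alone. The stakes are high in an IV regression: once one cohort has a negative weight, differences in compliance can magnify that weight without bound.

First, we consider trends of arbitrary shape. One monotone trend never creates a negative weight. This cannot be improved to one non-monotone trend, or to two monotone trends, at any panel length $T\ge4$.

Next, we settle the polynomial case, which is our main result. With equally spaced periods and trends of degree $p$, the weights are non-negative for every adoption pattern exactly when $T\ge T^*(p)$. Fitting the regression takes only $p+2$ periods, but guaranteeing its causal interpretation takes about $0.42(p+1)^2$. Above the threshold, no condition on cohort sizes or on the number of pre-exposure periods is needed.

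Finally, we find the exact share of never exposed units that restores non-negative weights when the guarantee fails. For polynomial trends, this share tends to one as $p^2/T\to\infty$.

Section 2 decomposes the estimand, and Section 3 states the main results. Section 4 gives extensions, Section 5 gives a numerical illustration, and Section 6 concludes. Proofs are collected in the appendices.

### 1.1 Related literature

The closest result is Lemma 3 of Miyaji (2024a), which is the case $p=0$ of our Theorem 2. It builds on the design in Miyaji (2024b). Its counterparts under full compliance are due to Goodman-Bacon (2021) and de Chaisemartin and D'Haultfœuille (2020, Theorem S2). Poirier and Słoczyński (2024) study the resulting weights further. de Chaisemartin and D'Haultfœuille (2018, 2023) show that stable effects do not suffice when the regressor is not binary or not staggered. We keep the instrument binary and staggered, and vary the controls.

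Goodman-Bacon (2021) and Miyaji (2024a, Section 7.2) decompose covariate-adjusted estimators into comparisons between pairs of cohorts. The working paper Goodman-Bacon (2018) also discusses unit-specific linear trends, and Strezhnev (2024) relates such trends to triple differences in time. Our Lemma 1 is a routine calculation of the same kind. Our contribution is to sign the weights. Wolfers (2006) and Meer and West (2016) warn that unit trends absorb dynamic effects, and Caetano et al. (2022) describe problems with general time-varying covariates. We are not aware of an earlier result that determines which polynomial trends preserve non-negative weights under stable effects, even under full compliance.

Our proof concerns the covariance of partial sums of polynomial regression residuals, whose continuous limit was studied by MacNeill (1978). The first row of this covariance matrix is proportional to a Hahn polynomial with parameters $(0,-1)$. For other parameter values, Zaremba (1975) and Dette (1995) give sufficient conditions under which Hahn polynomials of degree $O(\sqrt T)$ are bounded by their endpoint values. Their conditions have the same quadratic scale as ours. We need a necessary and sufficient condition, and we need it for every row. Our use of a monotone quadratic form adapts Sonin's classical method (Szegő (1975), Section 7.3).

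## 2 Decomposing the TWFEIV estimand with unit-specific trends

### 2.1 Set up

We observe $N$ i.i.d. units in each of the periods $1,\dots,T$. The outcome $Y_{i,t}$ is integrable and the treatment $D_{i,t}$ is binary. The instrument is $Z_{i,t}=\mathbf 1\{t\ge E_i\}$, where $E_i\in\{2,\dots,T,\infty\}$. Cohort $e$ has share $n_e=\Pr(E_i=e)$ and instrument path $z_e\in\mathbb R^T$. Put $\bar z=\sum_en_ez_e$.

The trends $\phi_i,\psi_i$ range over a linear subspace $\mathcal F\subset\mathbb R^T$ that contains the constants. Let $P$ be the orthogonal projection onto $\mathcal F$, and let $M=I-P$. We write $\mathcal P_p$ for the polynomials in $t$ of degree at most $p$.

Let $D^e_{i,t}$ be the potential treatment under exposure date $e$. We impose the conditions of Miyaji's Lemma 3, except that trends need only be parallel up to $\mathcal F$.

**Assumption 1 (Staggered DID-IV design).** $Y_{i,t}=Y_{i,t}(D_{i,t})$ and $D_{i,t}=D^{E_i}_{i,t}$. Moreover, $D^e_{i,t}=D^\infty_{i,t}$ for $t<e$, and $D^e_{i,t}\ge D^\infty_{i,t}$ for $t\ge e$.

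**Assumption 2 (Parallel trends up to $\mathcal F$).** The paths $t\mapsto E[D^\infty_{i,t}\mid E_i=e]$ of any two cohorts differ by an element of $\mathcal F$. So do the paths $t\mapsto E[Y_{i,t}(D^\infty_{i,t})\mid E_i=e]$.

**Assumption 3 (Stable effects).** For each exposed cohort $e$ there are $\pi_e>0$ and $\tau_e$ such that, for all $t\ge e$,

$$E[D^e_{i,t}-D^\infty_{i,t}\mid E_i=e]=\pi_e,\qquad E[Y_{i,t}(D^e_{i,t})-Y_{i,t}(D^\infty_{i,t})\mid E_i=e]=\pi_e\tau_e.$$

Thus $\pi_e$ is the complier share of cohort $e$, and $\tau_e$ is its CLATT.

### 2.2 The weights

Let $Y_i,D_i,Z_i\in\mathbb R^T$ be the paths of unit $i$, and let $\bar Z$ be the sample mean of $Z_i$. The residual of the instrument on the controls in (1)–(2) is $M(Z_i-\bar Z)$. As $N\to\infty$, the estimator therefore converges to

$$\beta_{IV}=\frac{E[(Z_i-\bar z)'MY_i]}{E[(Z_i-\bar z)'MD_i]}\tag{3}$$

whenever the denominator is not zero.

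For $0\le s\le T$, let $\iota_s\in\mathbb R^T$ be the indicator of the first $s$ periods, and define

$$G(s,t)=\iota_s'M\iota_t.\tag{4}$$

Cohort $e$ has $s_e=e-1$ unexposed periods. We set $s_\infty=T$, and note that $G(s,0)=G(s,T)=0$.

**Lemma 1.** Under Assumptions 1–3, the numerator and denominator of (3) are those of

$$\beta_{IV}=\frac{\sum_{e<\infty}a_e\pi_e\tau_e}{\sum_{e<\infty}a_e\pi_e},\qquad a_e=n_e\sum_ln_l\,[G(s_e,s_e)-G(s_e,s_l)].\tag{5}$$

In addition, $\sum_ea_e=E\|M(Z_i-\bar z)\|^2$.

*Proof.* In Appendix A.

**Definition.** The trend space $\mathcal F$ is *admissible* if $a_e\ge0$ for every $e$ and every vector of cohort shares.

**Lemma 2.** $\mathcal F$ is admissible if and only if

$$G(s,t)\le G(s,s)\quad\text{for all }s,t\in\{1,\dots,T-1\}.\tag{6}$$

(a) Suppose $\mathcal F$ is admissible, Assumptions 1–3 hold, and the controls do not absorb the instrument. Then the first stage is positive and $\beta_{IV}$ is a convex average of the $\tau_e$.

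(b) Suppose $\mathcal F$ is not admissible. Then there is a design with two equally large cohorts in which every number outside $[1,2]$ is the value of $\beta_{IV}$ for some population satisfying Assumptions 1–3. That population can be chosen to have exactly parallel trends, a positive first stage, and individual treatment effects that all equal 1 or 2.

*Proof.* In Appendix A.

## 3 Causal interpretation of the TWFEIV estimand

### 3.1 Trends of arbitrary shape

**Theorem 1.**

(a) For every $T$ and every monotone $f\in\mathbb R^T$, the space $\operatorname{span}\{1,f\}$ is admissible.

(b) For every $T\ge3$, there is a non-monotone $f$ for which $\operatorname{span}\{1,f\}$ is not admissible.

(c) For every $T\ge4$, there is a positive and strictly increasing $f$ for which $\operatorname{span}\{1,f,f^2\}$ is not admissible.

*Proof.* In Appendix B.

Part (a) covers linear, logarithmic and exponential trends, and linear trends in unequally spaced dates. Part (c) shows that quadratic trends in unequally spaced dates can fail however long the panel is. A positive result for richer trends must therefore use more than their monotonicity.

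### 3.2 Polynomial trends

Let $\mathcal F=\mathcal P_p$ and $m=p+1$. We assume $T\ge p+2$, since otherwise the trends absorb all the data. Starting from $u_0=1$ and $v_0=0$, define

$$v_r=v_{r-1}-\frac{m\,u_{r-1}}{T-r},\qquad u_r=u_{r-1}+\frac{m\,v_r}{r},\qquad r=1,\dots,T-1.\tag{7}$$

**Theorem 2 (Sharp threshold for polynomial trends).** Let $p\ge0$ and $T\ge p+2$.

(a) $\mathcal P_p$ is admissible if and only if

$$u_r\le1\quad\text{for }r=1,\dots,T-1.\tag{8}$$

(b) There is an integer $T^*(p)\ge p+2$ such that (8) holds if and only if $T\ge T^*(p)$. For $p\le2$ it equals $p+2$. For $p\ge3$,

$$\frac{(p+1)^2+5}{3}\le T^*(p)\le(p+1)^2+1.$$

Its first values are:

| Degree $p$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $T^*(p)$ | 2 | 3 | 4 | 7 | 10 | 16 | 21 | 27 |

(c) As $p\to\infty$,

$$T^*(p)=\frac{(p+1)^2}{c^*}+O(1),$$

where $c^*\approx2.3765$ is the root of $c^4-25c^3+200c^2-600c+600$ in $(2.37,2.38)$.

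*Proof.* In Appendix C.

By Lemma 2, Miyaji's guarantee extends to trends of degree $p$ when $T\ge T^*(p)$. When $p+2\le T<T^*(p)$, the range of the treatment effects places no bound on the estimand that is valid for all designs.

The proof shows that $u_r=G(1,r+1)/G(1,1)$. Condition (8) thus says that the cohort with one pre-exposure period can never receive a negative weight. The difficult part of (a) is that protecting this one cohort protects all the others. We first express every entry of $G$ through the recursion (7). We then show that a violation of (6) in another row forces $u_r$ to change sign between the two exposure dates. The sign change slows the growth of $G(r,r)$ enough to contradict a Cauchy–Schwarz bound.

## 4 Extensions

### Never exposed units

A never exposed cohort contributes a non-negative term to every $a_e$, so it can offset negative terms. For $\mathcal F\ne\mathbb R^T$, let $\varrho\ge1$ be the largest value of $G(s,t)/G(s,s)$ over pairs with $G(s,s)>0$.

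**Corollary 1.** Fix $n_\infty\in[0,1)$. Every design with this never exposed share has all $a_e\ge0$ if and only if $n_\infty\ge1-1/\varrho$. For $\mathcal F=\mathcal P_p$ with $p\ge1$ and $T\ge p+2$,

$$\varrho\ge1+\frac{m^2(m^2-4T+7)}{2(T-1)(T-2)}.$$

Hence the required share tends to one as $p^2/T\to\infty$.

*Proof.* In Appendix D.

### Full compliance and group-level trends

The coefficients $a_e$ depend only on the cohort shares and on $\mathcal F$. When $D_{i,t}=Z_{i,t}$, we have $\pi_e=1$ and (3) is the ordinary two-way fixed effects estimand. Theorems 1 and 2 therefore also determine when that estimand has non-negative weights on stable effects. Only the unbounded magnification in Lemma 2(b) is specific to IV.

Trends may also be specified for groups of units that share an exposure date. The residualized instrument is then the same, and so are the results.

## 5 Numerical illustration

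Take $T=5$ and two equally large cohorts, exposed in periods 2 and 4. With cubic trends, the matrix $(G(s,t))_{s,t=1}^4$ is proportional to $gg'$, where $g=(1,-3,3,-1)'$. Lemma 1 gives

$$\beta_{IV}=\frac{3\pi_4\tau_4-\pi_2\tau_2}{3\pi_4-\pi_2}.$$

Suppose trends are exactly parallel, $(\pi_2,\pi_4)=(0.5,0.2)$ and $(\tau_2,\tau_4)=(2,1)$. Without unit trends, the estimand is $14/9$. With cubic trends, it is $-4$. A researcher who added the trends as a robustness check would see the sign reverse, although the design is valid and every effect is positive and stable.

Here $\varrho=3$. With five periods and cubic trends, two thirds of the units must therefore be never exposed before all adoption patterns are safe.

## 6 Conclusion

In a balanced staggered DID-IV design with stable effects, the TWFEIV estimand remains a convex average of CLATTs after adding one monotone unit-specific trend. With equally spaced periods, the same is true of quadratic trends. For higher degrees, the guarantee holds exactly when the panel length reaches $T^*(p)$, which grows quadratically in $p$. In shorter panels, or with other trend spaces, the signs in (5) can be checked from the exposure dates alone. These results rely on stable effects and offer no protection against the negative weights that dynamic effects create.

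## A Proofs of the lemmas in Section 2

### A.1 Proof of Lemma 1

By Assumptions 1–3, $E[Y_i\mid E_i=e]=y+f_e+\pi_e\tau_ez_e$, where $y$ is common to all cohorts and $f_e\in\mathcal F$. The last term is absent for $e=\infty$. Since $Mf_e=0$ and $\sum_en_e(z_e-\bar z)=0$, the numerator of (3) equals

$$\sum_{e<\infty}\pi_e\tau_e\,n_e(z_e-\bar z)'Mz_e.$$

We have $Mz_e=-M\iota_{s_e}$, so $n_e(z_e-\bar z)'Mz_e=a_e$. The denominator is handled in the same way. Summing over $e$ gives $\sum_ea_e=\sum_en_e\|M(z_e-\bar z)\|^2$. ∎

### A.2 Proof of Lemma 2

If (6) holds, every term of $a_e$ is non-negative, so $\mathcal F$ is admissible. Part (a) follows from Lemma 1.

Now suppose that $G(s,t)>G(s,s)$. Give share $1/2$ to each of $e=s+1$ and $l=t+1$. Then $a_e<0$. Also $M\iota_s\ne M\iota_t$, so $a_e+a_l>0$. In particular, $\mathcal F$ is not admissible.

Set $D^\infty_{i,t}=0$, $Y_{i,t}(0)=0$ and $Y_{i,t}(1)=\tau_{E_i}$. In each cohort $j$, let a fraction $\pi_j$ of the units take the treatment whenever exposed. As $\pi_e/\pi_l$ ranges over $(0,a_l/|a_e|)$, the first stage stays positive and

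$$w=\frac{a_e\pi_e}{a_e\pi_e+a_l\pi_l}$$

ranges over $(-\infty,0)$. We have $\beta_{IV}=\tau_l+w(\tau_e-\tau_l)$. The choice $(\tau_e,\tau_l)=(2,1)$ gives every value below 1, and the choice $(1,2)$ gives every value above 2. ∎

## B Proof of Theorem 1

For $s<t$, the vectors $\iota_s$ and $\iota_t-\iota_s$ are orthogonal. Hence $G(s,s)-G(s,t)=(\iota_t-\iota_s)'P\iota_s$.

Let $\mathcal F=\operatorname{span}\{1,f\}$. Normalize $f$ to have mean zero and unit norm, or take $f=0$ if it is constant. Writing $\bar f_W$ for the mean of $f$ over a window $W$, we obtain

$$G(s,s)-G(s,t)=s(t-s)\left[\frac1T+\bar f_{[1,s]}\,\bar f_{(s,t]}\right].\tag{9}$$

(a) We may take $f$ non-decreasing. Put $b_1=\bar f_{[1,s]}$ and $b_2=\bar f_{(s,T]}$. Then $b_1\le0$ and $\bar f_{(s,t]}\le b_2$. Since $sb_1+(T-s)b_2=0$,

$$1\ge sb_1^2+(T-s)b_2^2=-Tb_1b_2.$$

Thus $b_1\bar f_{(s,t]}\ge b_1b_2\ge-1/T$, and (9) is non-negative. Reversing time gives the case $t<s$.

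(b) For $f=(1,-1,0,\dots,0)'/\sqrt2$ and $(s,t)=(1,2)$, expression (9) equals $1/T-1/2<0$.

(c) Start with $f=(0,2,3,4,\dots,4)'$. The vectors that are constant on periods $4,\dots,T$ form a four-dimensional space containing $\mathcal F$, $\iota_1$ and $\iota_3$. Within this space, the orthogonal complement of $\mathcal F$ is spanned by

$$\xi=\Big(1,-6,8,-\tfrac{3}{T-3},\dots,-\tfrac3{T-3}\Big)'.$$

Since $\xi'\iota_1=1$ and $\xi'\iota_3=3$, we get $G(1,3)=3G(1,1)>0$. The vectors $1,f,f^2$ are linearly independent, so $G$ is continuous in $f$ near this point. The violation of (6) therefore persists for nearby $f$ that are positive and strictly increasing. ∎

## C Proof of Theorem 2

Throughout, $\mathcal F=\mathcal P_p$, $m=p+1$ and $T\ge m+1$. For an index $r$, write $\bar r=T-r$.

A nonzero polynomial of degree at most $p$ cannot have $T-1$ zeros, so $\iota_1\notin\mathcal F$ and $G(1,1)>0$. Define

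$$K(s,t)=G(s,t)/G(1,1),\qquad k_r=K(r,r).$$

Reversing time gives $K(s,t)=K(\bar s,\bar t)$. It is therefore enough to verify (6) for $s<t$.

### C.1 Exact identities

Let $x_r=(u_r,v_r)$ be given by (7). For $1\le t\le T-1$ and real $\xi$, define

$$q_t(r)=t\,u_{t-1}u_r+\bar t\,v_tv_r,\qquad Q_\xi(u,v)=\xi u^2-muv+(T-\xi)v^2.$$

**Lemma 3.** For $0\le r\le T-1$, we have $u_r=K(1,r+1)$ and $v_r=(-1)^mu_{T-1-r}$. Moreover, for $1\le t\le T-1$ and real $\xi$,

$$(t-r)K(r+1,t)-(t-r-1)K(r,t)=q_t(r),\tag{10}$$

$$(\xi-r)k_{r+1}-(\xi-r-1)k_r=Q_\xi(x_r).\tag{11}$$

In particular,

$$k_t=t\,u_{t-1}u_t+\bar t\,v_t^2,\qquad k_{r+1}-k_r=u_r^2-v_r^2.\tag{12}$$

*Proof.* We use two facts. First, for fixed $t$, the difference $G(r,t)-\min(r,t)=-\iota_r'P\iota_t$ is a polynomial in $r\in\{0,\dots,T\}$ of degree at most $m$. Second, if $\varphi$ is a polynomial of degree at most $m-2$, then $\sum_{r=1}^T\varphi(r)\iota_r\in\mathcal P_p$. Hence

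$$\sum_{r=1}^{T}\varphi(r)K(r,t)=0.\tag{13}$$

Let $\mathcal H$ be the space of polynomials on $\{0,\dots,T-1\}$ of degree at most $m$ that are orthogonal to all such $\varphi$. It has dimension two.

Put $\sigma=(-1)^m$, $U(r)=K(1,r+1)$ and $V(r)=\sigma U(T-1-r)$. By the two facts, $U,V\in\mathcal H$. Since $U(0)=1$ and $U(T-1)=0$, they form a basis, and each $h\in\mathcal H$ satisfies

$$h=h(0)\,U+\sigma\,h(T-1)\,V.\tag{14}$$

The polynomials $U$ and $V$ have the same coefficient on $r^m$. It is not zero, because $\mathcal H$ contains a polynomial of degree $m$.

Consider $h(r)=r\{U(r)-U(r-1)\}$. Summation by parts and $U(T-1)=0$ give

$$\sum_r\varphi(r)h(r)=\sum_rU(r)\{r\varphi(r)-(r+1)\varphi(r+1)\}=0,$$

since the expression in braces has degree at most $m-2$. Thus $h\in\mathcal H$. As $h(0)=0$, it is a multiple of $V$, and leading coefficients give $h=mV$. Evaluating this identity at $\bar r$ gives $\bar r\{V(r-1)-V(r)\}=mU(r-1)$. So $(U,V)$ solves (7), and $(U,V)=(u,v)$.

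Now let $h(r)$ be the left side of (10). For every integer $r$,

$$(t-r)\min(r+1,t)-(t-r-1)\min(r,t)=t.$$

Hence $h$ is a polynomial of degree at most $m$. By $K(0,t)=K(T,t)=0$ and (13),

$$\sum_r\varphi(r)h(r)=\sum_rK(r,t)\{(t-r+1)\varphi(r-1)-(t-r-1)\varphi(r)\}=0.$$

So $h\in\mathcal H$. Its endpoint values are $h(0)=tu_{t-1}$ and $h(T-1)=\bar t\,K(1,\bar t)=\sigma\bar t\,v_t$. Formula (14) now gives (10).

Setting $r=t$ and $r=t-1$ in (10), and using (7), yields

$$k_t=q_t(t)=Q_t(x_t),\qquad k_t=q_t(t-1)=Q_t(x_{t-1}).$$

Also $k_0=0=Q_0(x_0)$ and $k_T=0=Q_T(x_{T-1})$. Thus (11) holds at $\xi=r$ and at $\xi=r+1$. Both sides are affine in $\xi$, so it holds for all $\xi$. Comparing slopes gives the second part of (12). ∎

**Lemma 4.** Let $A_r=r\,u_{r-1}$ and $B_r=\bar r\,v_r$. Then $B_rA_{r+1}-A_rB_{r+1}\ge0$ for $1\le r\le T-2$.

*Proof.* By (7), the expression equals

$$d_r=m\{ru_r^2+(T-1-r)v_r^2\}+(T-m^2)u_rv_r.$$

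We use this formula to define $d_r$ for $0\le r\le T-1$. Then $d_0=0$, and $d_{T-1-r}=d_r$ by Lemma 3. For $1\le r\le T-1$, Lemma 3 and (7) give

$$\begin{aligned}k_r&=ru_{r-1}^2+mu_{r-1}v_r+\bar rv_r^2,\\ d_r&=mk_r+Tu_{r-1}v_r+m(\bar r/r)\,v_r^2,\\ d_{r-1}&=mk_r+Tu_{r-1}v_r+m(r/\bar r)\,u_{r-1}^2.\end{aligned}$$

With $\lambda=(T+1)/2-r$, it follows that

$$\begin{aligned}\lambda d_r-(\lambda-1)d_{r-1}&=\frac{m(T+1)}2\Big(\frac r{\bar r}u_{r-1}^2+\frac{\bar r}rv_r^2\Big)+(m^2+T)u_{r-1}v_r\\&\ge(m-1)(T-m)\,|u_{r-1}v_r|\ \ge\ 0.\end{aligned}$$

For $r\le(T-1)/2$ we have $\lambda\ge1$, so $d_r\ge0$ by induction. Symmetry covers the remaining $r$. ∎

### C.2 Two preliminary bounds

In this subsection, assume $m^2\le3T-5$. Let $\gamma$ be the smaller root of $4\gamma(T-\gamma)=m^2$, and put $c=m^2/(T-1)$. Then

$$0<\gamma<3/4,\qquad\gamma\le c/4.$$

The form $Q_\gamma$ is positive semidefinite, and $Q_t$ is positive definite for $1\le t\le T-1$. The recursion (7) is invertible, so $x_r\ne0$. Hence $k_t>0$ for $1\le t\le T-1$. Taking $\xi=\gamma$ and $\xi=1$ in (11) gives the first bound:

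$$\frac{k_r}{r-\gamma}\ \ (r\ge1)\quad\text{and}\quad\frac{k_r}{r-1}\ \ (r\ge2)\quad\text{are non-increasing in }r.\tag{15}$$

Fix $1\le s<t\le T-1$, and give $\mathbb R^2$ the inner product with $\|x\|^2=Q_t(x)$. Let $x^*$ represent the linear functional $(u,v)\mapsto A_tu+B_tv$, so that $q_t(r)=\langle x_r,x^*\rangle$. Inverting the matrix of $Q_t$ gives

$$F:=\|x^*\|^2=\frac{\bar tA_t^2+mA_tB_t+tB_t^2}{t\bar t-m^2/4}=\frac{t\,\bar t\,k_t}{(t-\gamma)(\bar t-\gamma)}.$$

For $0\le r<s$, put $\omega_r=(t-s)/\{(t-r)(t-r-1)\}$. These weights increase in $r$ and sum to $s/t$. Multiply (10), and (11) at $\xi=t$, by $\omega_r$ and sum. Both sums telescope:

$$K(s,t)=\sum_{r<s}\omega_r\langle x_r,x^*\rangle,\qquad k_s=\sum_{r<s}\omega_r\|x_r\|^2.$$

Let $\chi_r$ be the positive part of the cosine between $x_r$ and $x^*$. If $K(s,t)>0$, the Cauchy–Schwarz inequality gives the second bound:

$$K(s,t)^2\le k_sF\sum_{r<s}\omega_r\chi_r^2\le\frac st\,k_sF.\tag{16}$$

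### C.3 The rows after the first

**Proposition 1.** Let $T\ge7$ and $m^2\le3T-5$. Then $K(s,t)\le k_s$ for $2\le s<t\le T-1$. If also $m^2\le T-1$, the same holds for $s=1$.

*Proof.* Suppose the conclusion fails for some $s$. Choose $t\in\{s+1,\dots,T\}$ to maximize $K(s,t)$. Then $t\le T-1$ and

$$\rho:=K(s,t)/k_s>1.$$

We will show that $\rho\le1$.

**Step 1: a sign change.** We claim that $t\ge s+2$ and that

$$u_{r-1}u_r\le0\quad\text{for some }r\text{ with }s+1\le r\le t-1.\tag{17}$$

By (10) and the choice of $t$,

$$q_s(t)=K(s,t)+(t-s)\{K(s,t)-K(s,t+1)\}>k_s=q_s(s)>0.\tag{18}$$

By (7),

$$q_s(j)-q_s(j-1)=\frac{m}{j(T-j)}\,(A_sB_j-B_sA_j).\tag{19}$$

Lemma 4 makes (19) non-positive at $j=s+1$, so $t\ge s+2$. Consequently $s\le T-3$ and

$$t\,\bar s\ge(s+2)(T-s)\ge3(T-1)>m^2.\tag{20}$$

Suppose (17) fails. Then $u_s,\dots,u_{t-1}$ share a strict sign. The relations used in this step are unchanged when $(u,v)$ is replaced by $(-u,-v)$, so we take that sign to be positive. For $s<j\le t$, we then have $A_j>0$ and $v_j<v_{j-1}$. By Lemma 4, $B_j/A_j$ is non-increasing on this range.

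If $A_s\ge0$, then $A_sB_j/A_j-B_s\le A_sB_{s+1}/A_{s+1}-B_s\le0$. All increments (19) with $s<j\le t$ are then non-positive, contradicting (18).

If $A_s<0$, then $0<-A_s=mv_s-su_s<mv_s$, so $B_s>0$. When $v_t\ge0$, we have $B_j\ge0$ for $s<j\le t$, and the increments (19) are negative. When $v_t<0$, write

$$q_s(t)=A_su_{t-1}+(B_s+mA_s/t)\,v_t.$$

This is negative, because $B_s+mA_s/t>(\bar s-m^2/t)v_s>0$ by (20). Both possibilities contradict (18), so (17) holds.

**Step 2: the sign change slows the growth of $k$.** Fix $r$ as in (17), and put

$$\theta=\frac{m^2}{r\,\bar r},\qquad\Lambda=\frac r{r-\theta}-\frac1{\bar r}.$$

Since $2\le r\le T-2$ and $T\ge7$, we have $\theta\le(3T-5)/(2T-4)\le8/5$. We claim that $k_{r+1}\le\Lambda k_{r-1}$.

By (7) and (17), $|u_{r-1}|+|u_r|=m|v_r|/r$. Since $x_r\ne0$, this implies $v_r\ne0$. Write

$$|u_{r-1}|=\alpha\,m|v_r|/r,\qquad|u_r|=\alpha'\,m|v_r|/r,\qquad\alpha+\alpha'=1.$$

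Let $\epsilon=\theta/r<1$ and $\Pi=1-\theta\alpha\alpha'+\epsilon\alpha'^2$. By (12),

$$\frac{k_r}{\bar rv_r^2}=1-\theta\alpha\alpha',\qquad\frac{k_{r+1}}{\bar rv_r^2}=\Pi-\frac1{\bar r},\qquad\frac{k_{r-1}}{\bar rv_r^2}\ge1-\theta\alpha\alpha'-\epsilon\alpha^2.$$

The last bound equals $(1-\epsilon)\Pi+\epsilon\{(2-\theta)\alpha\alpha'+\epsilon\alpha'^2\}$, so it is at least $(1-\epsilon)\Pi$. Also $0<(1-\epsilon)\Pi\le1$. Therefore

$$\frac{k_{r+1}}{k_{r-1}}\le\frac{\Pi-1/\bar r}{(1-\epsilon)\Pi}\le\Lambda.$$

Together with (15), this gives

$$k_t\le\frac{t-\gamma}{r+1-\gamma}\,\Lambda\,k_{r-1}.\tag{21}$$

**Step 3: sharpening (16).** We distinguish two alternatives, and show that both give

$$\rho^2\le\frac jt\cdot\frac F{k_j}\qquad(s\le j\le t).\tag{22}$$

*Alternative I: $\langle x_0,x_i\rangle\le0$ for some $i<s$.* Then $s\ge2$. Let $e_0,e_i,e^*$ be the unit vectors along $x_0,x_i,x^*$. We have

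$$\chi_0^2+\chi_i^2=\langle\chi_0e_0+\chi_ie_i,e^*\rangle\le(\chi_0^2+\chi_i^2)^{1/2},$$

so $\chi_0^2+\chi_i^2\le1$. Since $\omega_i\ge\omega_0$, the sum in (16) is at most $s/t-\omega_0=(s-1)/(t-1)$. By (15),

$$\rho^2\le\frac{j-1}{t-1}\cdot\frac F{k_j}\qquad(s\le j\le t).\tag{23}$$

This implies (22).

*Alternative II: $\langle x_0,x_i\rangle=tu_i-mv_i/2>0$ for all $i<s$.* If $s\ge2$, the condition at $i=1$ reads $t(1-c)+c/2>0$. Since $t\ge4$, it gives $c<8/7$. If $s=1$, then $c\le1$ by hypothesis.

For $1\le i\le s$, the recursion gives

$$v_i<\Big(1-\frac{m^2}{2t(T-i)}\Big)v_{i-1}.$$

By (20) and $v_0=0$, induction yields $v_i\le v_{i-1}/2\le0$. Since $T\ge m^2/s$,

$$Tv_s-mu_s=\Big(T-\frac{m^2}s\Big)v_s-mu_{s-1}\le\frac12\Big(T-\frac{m^2}s-\frac{m^2}t\Big)v_{s-1}\le0.$$

The last inequality uses $v_0=0$ if $s=1$. If $s\ge2$, it uses $m^2(1/s+1/t)\le\frac87\cdot\frac34T$.

Put $\zeta_i=Q_0(x_i)=v_i(Tv_i-mu_i)$. We have just shown that $\zeta_s\ge0$. By (7), for $1\le i\le T-1$,

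$$\zeta_{i-1}+\zeta_i=i\,v_{i-1}^2+(2T-i-m^2/i)\,v_i^2\ge0,$$

because $i(2T-i)\ge2T-1\ge m^2$. By (11),

$$\frac{k_s}s-\frac{k_j}j=\sum_{i=s}^{j-1}\frac{\zeta_i}{i(i+1)}.$$

The first term of the sum is non-negative, and each negative term is outweighed by the term just before it. So $k_j/j\le k_s/s$, and (16) gives (22).

**Step 4: conclusion.** The following four cases are exhaustive.

*Case 1: $\bar t\ge t-1$.* Then $\bar t\ge r$ and $T\ge2r+1$. We take $j=r-1$ and use (21) with $\Lambda\le r/(r-\theta)$.

Under Alternative II, $\theta\le2c/(r+1)$. Either $r\ge3$ and $c<8/7$, or $r\ge2$ and $c\le1$. In both situations $\gamma+\theta\le1$. Hence (22) gives

$$\rho^2\le\frac{r-1}{r+1-\gamma}\cdot\frac{\bar t}{\bar t-\gamma}\cdot\frac r{r-\theta}\le\frac{(r-1)r}{(r-\gamma)(r-\theta)}\le\frac{r-1}{r-\gamma-\theta}\le1.$$

Under Alternative I, $r\ge3$. Using (23), $t\ge r+1$ and $\gamma<3/4$,

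$$\rho^2\le\frac{r-2}{r+1-\gamma}\cdot\frac t{t-1}\cdot\frac{\bar t}{\bar t-\gamma}\cdot\frac r{r-\theta}\le\Big(1-\frac{8r+29}{16r^2-8r-3}\Big)\frac1{1-\theta/r}.$$

The ratio $(3T-5)/(T-r)$ decreases in $T$, so $\theta/r\le(6r-2)/\{r^2(r+1)\}$. Now

$$r^2(r+1)(8r+29)-(6r-2)(16r^2-8r-3)=r^2(8r^2-59r+109)+2r-6.$$

This is positive for $r\ge3$, because the quadratic has discriminant $-7$. Hence $\rho^2\le1$.

*Case 2: $s\le\bar t\le t-2$.* Take $j=\bar t$ in (22). Since $k_{\bar t}=k_t$,

$$\rho^2\le\frac{\bar t^{\,2}}{(t-\gamma)(\bar t-\gamma)}\le\frac{\bar t^{\,2}}{(\bar t+2-\gamma)(\bar t-\gamma)}.$$

The denominator minus the numerator is $2(1-\gamma)\bar t-\gamma(2-\gamma)$. This is positive if $\bar t\ge2$, because $\gamma<3/4$. If $\bar t=1$, then $s=1$ and $\gamma\le1/4$, and it is again positive.

In the other two cases, $\bar t<s$. Applying (16) to the pair $\bar t<\bar s$ gives

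$$\rho^2\le\frac{k_t}{k_s}\cdot\frac{s\,\bar t}{(s-\gamma)(\bar s-\gamma)}.\tag{24}$$

*Case 3: $\bar t<s$ and $\bar s\ge s+2$.* Since $\bar s<t$, (15) gives $k_t/k_s=k_t/k_{\bar s}\le(t-\gamma)/(\bar s-\gamma)$. The function $y\mapsto y(T-\gamma-y)$ increases on $[0,s-1]$, so $\bar t(t-\gamma)\le(s-1)(\bar s+1-\gamma)$. Because $s\le\bar s-1-\gamma$, (24) gives

$$\rho^2\le\frac{s-1}{s-\gamma}\cdot\frac{s(\bar s+1-\gamma)}{(\bar s-\gamma)^2}<1.$$

*Case 4: $\bar t<s$ and $\bar s\le s+1$.* Then $s\ge3$ and $\bar r\le s$. By (15) and (21),

$$\frac{k_t}{k_s}\le\Lambda\,\frac{t-\gamma}{r+1-\gamma}\cdot\frac{r-1-\gamma}{s-\gamma}\le\Lambda\,\frac{t-2-\gamma}{s-\gamma}.$$

Put $h=t-s-2\ge0$. Since $\bar s-2\le s-\gamma$,

$$(t-2-\gamma)\,\bar t=(s-\gamma+h)(\bar s-2-h)\le(s-\gamma)(\bar s-2).$$

So (24) gives

$$\rho^2\le\Lambda\,\frac{s(\bar s-2)}{(s-\gamma)(\bar s-\gamma)}\le\Lambda\,\frac{s(s-1)}{(s-\frac34)(s+\frac14)}\le\frac{\Lambda}{1+1/(2s)}.$$

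Recall that $\Lambda=1+\theta/(r-\theta)-1/\bar r$. If $\bar r\ge3$, then $\theta\le(3T-5)/(3T-9)\le4/3$, and

$$\Lambda\le1+\frac4{3s-1}-\frac1s\le1+\frac1{2s}.$$

If $\bar r=2$, then $r\ge5$ and $\Lambda\le1+\frac8{17}-\frac12<1$.

Every case gives $\rho\le1$, a contradiction. ∎

### C.4 Completing the proof

**Condition (8) is preserved when $T$ increases.** Let $(u,v)$ solve (7) for $T$. Set $v'_0=0$ and, for $0\le r\le T-1$,

$$u'_r=u_r-\frac mTv_r,\qquad v'_{r+1}=v_r-\frac mTu_r.$$

Substituting (7) gives

$$r(u'_r-u'_{r-1})=mv'_r,\qquad(T-r)(v'_{r+1}-v'_r)=-mu'_r.$$

So $(u',v')$ is the solution for $T+1$, and its last entry $u'_T$ is zero by Lemma 3. For $1\le r\le T-1$,

$$u'_r=\Big(1-\frac rT\Big)u_r+\frac rT\,u_{r-1},$$

which is the usual degree elevation rule for Bernstein coefficients. Hence (8) for $T$ implies (8) for $T+1$.

**Necessity in (a).** By Lemma 3, condition (8) is (6) for $s=1$.

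**Parts (a) and (b) for $p\le2$.** For $p\le1$, admissibility follows from Theorem 1(a), and (8) follows by necessity.

Let $p=2$. At $T=4$ we have $u=(1,-2,1,0)$, so (8) holds for every $T\ge4$. For $T\ge7$, Proposition 1 covers the rows $s\ge2$. For $T=4,5,6$, formula (12) gives $(k_1,\dots,k_{T-1})$ equal to

$$(1,4,1),\qquad(1,2,2,1),\qquad\big(1,\tfrac{32}{25},\tfrac{48}{25},\tfrac{32}{25},1\big).$$

Whenever $k_t\le k_s$, the Cauchy–Schwarz inequality gives $K(s,t)\le k_s$. The only other pair with $2\le s<t$ is $(2,3)$ at $T=6$. There (10) gives $K(2,3)=-4/25$. So $\mathcal P_2$ is admissible for all $T\ge4$.

**Parts (a) and (b) for $p\ge3$.** Three steps of (7) give

$$u_2-1=\frac{m^2(m^2-4T+7)}{2(T-1)(T-2)},\qquad u_3-1=-\frac{m^2(m^2-3T+5)(m^2-6T+17)}{6(T-1)(T-2)(T-3)}.\tag{25}$$

Suppose that $m^2>3T-5$. If $m^2>4T-7$, then $u_2>1$. Otherwise $16\le m^2\le4T-7$ forces $T\ge6$. Then $m^2<6T-17$, and $u_3>1$.

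Thus (8) implies $m^2\le3T-5$, and hence $T\ge7$. Proposition 1 then gives (6) for $2\le s<t$, which proves (a).

The last sentence of Proposition 1 shows that (8) holds at $T=m^2+1$. So the threshold exists and satisfies the bounds in (b). Evaluating (7) gives the following values of $\max_{r\ge1}u_r$, which establish the table in (b). Decimals are rounded, and the other entries are exact.

| $p$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| $T$ | 7 | 10 | 16 | 21 | 27 |
| Maximum with $T$ periods | 1 | 1 | 0.938 | 0.970 | 0.970 |
| Maximum with $T-1$ periods | 7/5 | 81/56 | 1.064 | 1.076 | 1.059 |

**Part (c).** Put $c=m^2/(T-1)$, $\delta=1/(T-1)$ and $y_r=mv_r$. The recursion becomes

$$y_r=y_{r-1}-\frac{c\,u_{r-1}}{1-(r-1)\delta},\qquad u_r=u_{r-1}+\frac{y_r}r.$$

For fixed $r$, it makes $u_r$ a smooth function of $(c,\delta)$ near $\delta=0$. At $\delta=0$ it is the recursion of the Laguerre polynomials $L_r(c)$. In particular,

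$$L_5(c)-1=-\frac c{120}\,(c^4-25c^3+200c^2-600c+600).$$

The quartic is positive at $2.37$, negative at $2.38$, and has negative derivative between them. So $L_5(c^*)=1$ and $L_5'(c^*)>0$. To three decimals,

$$(L_0,\dots,L_6)(c^*)=(1,\,-1.377,\,-0.929,\,0.105,\,0.818,\,1,\,0.755).$$

Hence $\sum_{r=0}^6L_r(c^*)^2<6.1$, while $7-c^*/4>6.4$.

Consider $(m,T)$ for which $(c,\delta)$ lies in a small neighborhood of $(c^*,0)$. Then $m^2\le3T-5$, and $u_r<1$ for $r\in\{1,2,3,4,6\}$. By (12) and $\gamma\le c/4$, we also have $k_7/(7-\gamma)\le6.1/6.4$.

Let $8\le t\le T-1$, and suppose $u_{t-1}>0$. Inequality (16) with $s=1$ gives

$$u_{t-1}^2\le\frac{k_t}{t-\gamma}\cdot\frac{\bar t}{\bar t-\gamma}=\frac{k_{\bar t}}{\bar t-\gamma}\cdot\frac{\bar t}{t-\gamma}.$$

We bound the right side using (15):

- If $\bar t\ge t$, it is at most $(6.1/6.4)\,T/(T-2\gamma)$.
- If $7\le\bar t<t$, it is at most $6.1/6.4$.
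- If $\bar t\le6$, it is at most $24/(T-7)$.

All three bounds are below one for large $T$. So, in a small enough neighborhood, (8) is equivalent to $u_5\le1$.

Finally, write $T-1=m^2/c^*+b$. Then $c-c^*=-c^*b\,\delta$. Uniformly over bounded $b$,

$$u_5-1=\delta\{C_0-c^*L_5'(c^*)\,b\}+O(\delta^2),$$

where $C_0$ is the derivative of $u_5$ in $\delta$ at $(c^*,0)$. Choose $C>|C_0|/\{c^*L_5'(c^*)\}$. For large $m$, condition (8) holds when $b\in[C,C+1]$ and fails when $b\in[-C-1,-C]$. Each interval contains a value of $b$ for which $T$ is an integer. By part (b), $T^*(p)=m^2/c^*+O(1)$. ∎

## D Proof of Corollary 1

Since $G(s,T)=0$,

$$a_e=n_e\Big[G(s_e,s_e)-\sum_{l<\infty}n_lG(s_e,s_l)\Big]\ge n_eG(s_e,s_e)\{1-(1-n_\infty)\varrho\}.$$

This proves sufficiency.

Conversely, suppose that $(1-n_\infty)\varrho>1$, and let $(s,t)$ attain $\varrho$. Give cohort $s+1$ share $\epsilon$, and give cohort $t+1$ share $1-n_\infty-\epsilon$. Then $a_{s+1}<0$ for small $\epsilon>0$.

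For polynomial trends, Lemma 3 gives $\varrho\ge u_2$. The formula for $u_2$ in (25) is valid for all $T\ge3$, and it gives the stated bound. ∎
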